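\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newenvironment{proof}{\noindent{\bf Proof:}}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}

\title{\bf Gluing invariant measures of acyclic families of subsystems: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof, in corrected form, of the theorem of Schlosser and Korda that pairwise compatible invariant probability measures of subsystems are the marginals of an invariant measure of the whole system, provided the state space is compact and factors with respect to the subsystems. For arbitrary families of subsystems this statement is false, as we show by an example. We prove it for acyclic families, in continuous and in discrete time, and show that it fails for some system on every other family of index sets. The proof consists of an elementary inequality and one application each of the Hahn--Banach and Riesz theorems. It needs no gluing lemma, conditional measures, weak-$^*$ compactness or fixed point theorem. For arbitrary families, the same argument shows that this inequality is the necessary and sufficient condition.
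\end{abstract}

\textbf{keywords:} Koopman operator, subsystem, invariant measure, marginal problem, Hahn--Banach theorem

\section{Introduction}

Consider a dynamical system with semiflow $\varphi_t$ on a compact set $X\subset\R^n$. Its Koopman operators $T_tg:=g\circ\varphi_t$ act on the continuous functions, and its invariant probability measures are the normalized positive functionals that vanish on all differences $T_tg-g$. If a group of coordinates evolves autonomously, every invariant measure projects to an invariant measure of that subsystem. This text concerns the opposite direction.

Schlosser and Korda \cite[Theorem 1]{SK} state that, if $X$ factors with respect to a family of subsystems, then invariant probability measures of the subsystems come from an invariant measure on $X$ exactly when any two of them agree on their shared coordinates.\footnote{We refer throughout to the arXiv version of December 2021 and make no claim about later versions. Its results on principal eigenfunctions are independent of this theorem and are not treated here.} In this generality the statement cannot be proved, because it is false; see Section \ref{sec:main}. The obstruction is the one found by Vorob'ev \cite{Vorobev} for marginals without dynamics: the index sets of the subsystems have to form an acyclic family. We prove the theorem with this single additional hypothesis (Theorem \ref{thm:main}), and no weaker hypothesis on the index sets suffices (Proposition \ref{prop:sharp}).

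For acyclic families we know of two earlier arguments. The one in \cite{SK} applies the gluing lemma of optimal transport repeatedly, and so rests on the disintegration theorem. It then verifies that the measures with the given marginals form a convex, weak-$^*$ compact, invariant set, and finishes with the Markov--Kakutani theorem or with a convergent subsequence of time averages. The other is the relatively independent joining of ergodic theory, see \cite{Rue} and the recent \cite{DasSuda}. It needs existence and uniqueness of disintegrations, and it uses invertibility of the dynamics. For non-invertible maps, to which \cite[Section 5.2]{SK} applies the theorem, the conditionally independent gluing need not be invariant (Remark \ref{rem:joining}).

We work with functions in place of measures. Where the earlier arguments condition a measure on some variables, we maximize a function over the remaining ones. This yields one inequality, and the Hahn--Banach theorem turns it into a functional that is positive, has the right marginals and is invariant, all at once. The simplification is that no intermediate measure has to be built and then repaired. Only two theorems beyond basic integration are quoted, and neither concerns marginals or dynamics.

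The ingredients are classical, and our contribution is their combination into a direct proof. Without dynamics, the inequality is Kellerer's criterion for the marginal problem \cite{Kellerer}; see also Strassen \cite{Strassen}, and \cite{Neerven} for its proof by the Hahn--Banach theorem. Obtaining invariance from an averaged sublinear functional is the idea behind Banach limits and the extension theorem of Agnew and Morse \cite{AM}. Maximizing out one variable at a time is nonserial dynamic programming \cite{BB}, whose link with locally consistent marginals is well known for finite state spaces \cite{WJ}. Related work includes \cite{Zaev} on invariant couplings of non-overlapping marginals and \cite{Ma} on gluing finite-alphabet processes along acyclic families.

\section{Notations}

For $I\subset\{1,\ldots,n\}$ we write $\Pi_I(x):=(x_i)_{i\in I}$, also when $x$ is indexed only by a superset of $I$. A function that depends only on the coordinates in $I$ is identified with a function of $\Pi_I(x)$, so it can be integrated against measures on $\R^{|I|}$. For a compact metric space $Y$, the real continuous functions on $Y$ form the space $\C(Y)$, with supremum norm $\|\cdot\|_\infty$. All measures are Borel measures. We write $\langle g,\mu\rangle:=\int g\,d\mu$, and $h_\#\mu$ is the image of $\mu$ under a map $h$.

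\section{Setting and preliminary definitions}

We adopt the setting of \cite{SK}. Let $\varphi_t$, $t\geq0$, be the semiflow of $\dot x=f(x)$, where $f:\R^n\to\R^n$ is Lipschitz continuous. Discrete time is included: there $f$ is any continuous map, $\varphi_t$ is its $t$-th iterate, times are integers, and $\int_0^\tau\ldots dt$ stands for $\sum_{t=0}^{\tau-1}$.

\begin{definition}[Subsystem]
A set $I\subset\{1,\ldots,n\}$ induces a subsystem if the components $f_i$, $i\in I$, are functions of $\Pi_I(x)$ alone.
\end{definition}

A subsystem has a semiflow $\varphi^I_t$ of its own, and
\begin{equation}\label{eq:commute}
\Pi_I\circ\varphi_t=\varphi_t^I\circ\Pi_I .
\end{equation}

\textbf{Assumption:} The set $X\subset\R^n$ is non-empty, compact and positively invariant, and the sets $I_1,\ldots,I_N$ induce subsystems and cover $\{1,\ldots,n\}$.

\medskip
We put $X_k:=\Pi_{I_k}(X)$. This set is compact, and by (\ref{eq:commute}) it is positively invariant for the $k$-th subsystem. A measure is invariant for a system if it equals its image under each map of the corresponding semiflow.

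\begin{definition}[Factoring and compatibility]
The set $X$ factors with respect to $I_1,\ldots,I_N$ if it contains every $x\in\R^n$ such that $\Pi_{I_k}(x)\in X_k$ for all $k$. Probability measures $\mu_k$ on $X_k$ are compatible if
\begin{equation}\label{eq:compatible}
(\Pi_{I_k\cap I_l})_\#\mu_k=(\Pi_{I_k\cap I_l})_\#\mu_l\quad\text{for all }k,l.
\end{equation}
\end{definition}

\begin{definition}[Acyclic family]\label{def:acyclic}
The family $I_1,\ldots,I_N$ is acyclic if for every non-empty $W\subset\{1,\ldots,n\}$ there are $l$ and $i\in I_l\cap W$ such that
\begin{equation}\label{eq:acyclic}
I_k\cap W\subset I_l\quad\text{whenever } i\in I_k .
\end{equation}
\end{definition}

This is hypergraph acyclicity \cite{BFMY}, written in terms of eliminating variables. Its most familiar form is the running intersection property: in a suitable order, each set $I_k\cap(I_1\cup\ldots\cup I_{k-1})$, $k\geq2$, lies in some $I_j$ with $j<k$. To obtain (\ref{eq:acyclic}) from it, take the least $l$ with $W\subset I_1\cup\ldots\cup I_l$ and an $i\in W$ outside $I_1\cup\ldots\cup I_{l-1}$. If $i\in I_k$ then $k\geq l$. If $k>l$ then $i\in I_k\cap W\subset I_j\cap W$ for some $j<k$, and repeating this step ends at $l$. In particular any two subsystems form an acyclic family, and so do the families in the numerical examples of \cite{SK}.

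\paragraph{Quoted results} We use the following two textbook theorems.
\begin{itemize}
\item \emph{Hahn--Banach.} Let $q$ be a real-valued sublinear (subadditive and positively homogeneous) function on a real vector space. A linear functional that is bounded above by $q$ on a subspace extends linearly to the whole space with the same bound.
\item \emph{Riesz.} A linear functional $L$ on $\C(X)$ with $\min_Xg\leq L(g)\leq\max_Xg$ for all $g$ is given by integration against a unique probability measure on $X$.
\end{itemize}

\section{Invariant measures with marginals prescribed on subsystems}\label{sec:main}

Given invariant probability measures $\mu_k$ on $X_k$, we look for an invariant probability measure $\mu$ on $X$ with
\begin{equation}\label{eq:marginals}
(\Pi_{I_k})_\#\mu=\mu_k\quad\text{for }k=1,\ldots,N.
\end{equation}
Theorem 1 of \cite{SK} asserts that (\ref{eq:compatible}) is necessary and sufficient whenever $X$ factors. For a counterexample, consider
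\begin{equation}\label{eq:example}
\begin{gathered}
\dot x_i=\sin(\pi x_i)\quad(i=1,2,3),\\
\dot x_4=x_1+x_2-2x_4,\qquad \dot x_5=x_2+x_3-2x_5,\qquad \dot x_6=x_1+x_3-2x_6 .
\end{gathered}
\end{equation}
The smallest subsystems containing $x_4$, $x_5$ and $x_6$ are induced by $I_1=\{1,2,4\}$, $I_2=\{2,3,5\}$ and $I_3=\{1,3,6\}$. The cube $X=[-1,1]^6$ is positively invariant and factors with respect to them. The measures
\[
\mu_1=\mu_2=\mu_3=\tfrac12\big(\delta_{(1,-1,0)}+\delta_{(-1,1,0)}\big)
\]
are carried by equilibria, so they are invariant. Any two of the subsystems share one coordinate, on which both marginals are $\frac12(\delta_1+\delta_{-1})$, so (\ref{eq:compatible}) holds. But under a measure satisfying (\ref{eq:marginals}), almost every point would have $|x_1|=1$ and $x_1=-x_2=x_3=-x_1$, which is impossible.

The step of \cite{SK} that fails is the inductive use of the gluing lemma. After $\mu_1$ and $\mu_2$ have been glued, the result has to agree with $\mu_3$ on $I_3\cap(I_1\cup I_2)$. Condition (\ref{eq:compatible}) controls only $I_3\cap I_1$ and $I_3\cap I_2$ separately.

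\subsection{Construction of the invariant measure}

The following lemma and theorem contain the whole proof. The lemma involves no dynamics.

\begin{lemma}\label{lem:max}
Let $X$ be compact and factor with respect to an acyclic family $I_1,\ldots,I_N$, and let $\mu_k$ be compatible probability measures on $X_k$. Then
\begin{equation}\label{eq:max}
\sum_{k=1}^N\langle g_k,\mu_k\rangle\;\leq\;\max_X\,\sum_{k=1}^Ng_k\circ\Pi_{I_k}\qquad\text{for all }g_k\in\C(X_k).
\end{equation}
\end{lemma}

\begin{proof}
Take a cube $Q=[-R,R]^n\supset X$ and view $g_k$ as a function on $Q$, with value $-\infty$ where $\Pi_{I_k}(x)\notin X_k$. Since $X$ factors, $\sum_kg_k=-\infty$ on $Q\setminus X$. It is therefore enough to show, for every $W\subset\{1,\ldots,n\}$, that
\[
\sum_k\langle g_k,\mu_k\rangle\leq\max_Q\sum_kg_k
\]
whenever each $g_k:Q\to[-\infty,\infty)$ is upper semicontinuous and depends only on the coordinates in $I_k\cap W$. Such functions are Borel and attain their maxima, so both sides are defined in $[-\infty,\infty)$.

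We use induction on $|W|$. For $W=\emptyset$ the $g_k$ are constant and equality holds. Otherwise choose $i$ and $l$ as in (\ref{eq:acyclic}) and make two changes.
\begin{enumerate}
\item For each $k\neq l$ with $i\in I_k$, add $g_k$ to $g_l$ and replace $g_k$ by $0$. Such a $g_k$ depends only on the coordinates in $I_k\cap I_l\cap W$, so $\langle g_k,\mu_k\rangle=\langle g_k,\mu_l\rangle$ by (\ref{eq:compatible}), and neither side changes. Now only $g_l$ can depend on $x_i$.
\item Replace $g_l$ by $\max_{|x_i|\leq R}g_l$. This function of the remaining variables is upper semicontinuous, because its superlevel sets are projections of the compact sets $\{g_l\geq c\}$. The left side does not decrease and the right side is unchanged.
\end{enumerate}
No function depends on $x_i$ any more, so the claim for $W\setminus\{i\}$ applies.
\end{proof}

\begin{theorem}\label{thm:main}
Let $X$ be compact, positively invariant and factor with respect to the subsystems induced by $I_1,\ldots,I_N$, in continuous or discrete time. For each $k$ let $\mu_k$ be an invariant probability measure on $X_k$.
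\begin{enumerate}
\item If the family is acyclic, an invariant probability measure $\mu$ on $X$ with marginals (\ref{eq:marginals}) exists if and only if the $\mu_k$ are compatible.
\item For an arbitrary family, such a measure exists if and only if (\ref{eq:max}) holds.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\mu$ exists, both sides of (\ref{eq:compatible}) equal $(\Pi_{I_k\cap I_l})_\#\mu$, and (\ref{eq:max}) says that a mean with respect to $\mu$ is at most the maximum. By Lemma \ref{lem:max} it remains to construct $\mu$ from (\ref{eq:max}). For $g\in\C(X)$ put
\[
A_\tau g:=\frac1\tau\int_0^\tau g\circ\varphi_t\,dt,\qquad q(g):=\limsup_{\tau\to\infty}\,\max_XA_\tau g .
\]
Then $q$ is real-valued and sublinear, and $q(g)\leq\max_Xg$. Moreover $q(T_tg-g)=0$, because $\|A_\tau(T_tg-g)\|_\infty\leq2t\|g\|_\infty/\tau$.

Let $g=\sum_kg_k\circ\Pi_{I_k}$ with $g_k\in\C(X_k)$. By (\ref{eq:commute}) we have $A_\tau g=\sum_k(A^k_\tau g_k)\circ\Pi_{I_k}$, where $A^k_\tau$ is the time average for the $k$-th subsystem. Invariance of $\mu_k$ gives $\langle A^k_\tau g_k,\mu_k\rangle=\langle g_k,\mu_k\rangle$. Applying (\ref{eq:max}) to the continuous functions $A_\tau^kg_k$ and letting $\tau\to\infty$, we get
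\begin{equation}\label{eq:dominated}
L(g):=\sum_k\langle g_k,\mu_k\rangle\leq q(g).
\end{equation}
If $g=0$, this inequality for $(g_k)$ and for $(-g_k)$ shows that the sum vanishes. So $L$ is a well-defined linear functional on the subspace of all such $g$. By the Hahn--Banach theorem it extends to $\C(X)$ with $L\leq q$.

For all $g\in\C(X)$ and $t\geq0$ we now have $L(g)\leq\max_Xg$ and $L(T_tg-g)\leq0$. Replacing $g$ by $-g$ gives $L(g)\geq\min_Xg$ and $L(T_tg)=L(g)$. Hence the Riesz theorem represents $L$ by an invariant probability measure $\mu$. Finally $\langle g_k\circ\Pi_{I_k},\mu\rangle=\langle g_k,\mu_k\rangle$ by the definition of $L$, which is (\ref{eq:marginals}).
\end{proof}

\begin{remark}\label{rem:joining}
For non-invertible maps, the relatively independent joining of the given measures does not prove Theorem \ref{thm:main}, even for $N=2$. Let $\theta(s)=1-|2s-1|$ be the tent map, let $f(s,y,z)=(\theta(s),s,s)$ on $X=[0,1]^3$, and take $I_1=\{1,2\}$, $I_2=\{1,3\}$. The law of $(\theta(u),u)$, with $u$ uniform on $[0,1]$, is invariant for both subsystems. If $y$ and $z$ are made conditionally independent given $s$, then $y\neq z$ with probability $\frac12$. This measure is not invariant, because $f(X)\subset\{y=z\}$.
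\end{remark}

\subsection{Necessity of acyclicity}

This subsection is not needed for Theorem \ref{thm:main}. It shows that the first part of that theorem covers every family of index sets for which the statement of \cite{SK} holds for all systems. The result is the converse half of Vorob'ev's theorem \cite{Vorobev}. We include a proof, which is a variant of Tseitin's parity construction as used for this purpose by Atserias and Kolaitis \cite{AK}.

\begin{proposition}\label{prop:sharp}
Let $I_1,\ldots,I_N$ be a cover of $\{1,\ldots,n\}$ that is not acyclic. Let $X=[0,1]^n$ and $\varphi_t=\mathrm{id}$, so that each $I_k$ induces a subsystem, $X$ factors and all measures are invariant. Then there are compatible probability measures $\mu_k$ on $X_k$ for which no probability measure satisfies (\ref{eq:marginals}).
\end{proposition}

\begin{proof}
Take a set $W$ for which Definition \ref{def:acyclic} fails, and let $E_1,\ldots,E_m$ be the distinct inclusion-maximal sets among the $I_k\cap W$. Each $i\in W$ lies in at least two of them: if $I_l\cap W$ were the only one, (\ref{eq:acyclic}) would hold.

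For $i\in W$ let $H_i$ be the group of vectors $x_i=(x_{i,j})_{j:\,i\in E_j}$ over $\mathbb{Z}/2\mathbb{Z}$ whose entries sum to zero. For $i\notin W$ let $H_i=\{0\}$. Label the elements of each $H_i$ by distinct points of $[0,1]$, so that $H:=\prod_iH_i\subset X$. The parities $s_j(x):=\sum_{i\in E_j}x_{i,j}$ satisfy $s_1+\ldots+s_m=0$ on $H$.

Suppose $E_j\not\subset J$. Pick $i\in E_j\setminus J$ and an element of $H_i$ whose entry $j$ is $1$; it exists because $i$ lies in a second maximal set. Adding it to $x_i$ exchanges the sets $\{s_j=0\}$ and $\{s_j=1\}$ and preserves $\Pi_J(x)$. So both sets are non-empty (take $J=\emptyset$), and the uniform distribution on either one projects to the uniform distribution on $\Pi_J(H)$.

Put $c_1=1$ and $c_2=\ldots=c_m=0$, and let $\nu_j$ be uniform on $\{x\in H:s_j(x)=c_j\}$. For each $k$ choose $j(k)$ with $I_k\cap W\subset E_{j(k)}$ and set $\mu_k:=(\Pi_{I_k})_\#\nu_{j(k)}$. If $j(k)=j(l)$, then (\ref{eq:compatible}) is clear. Otherwise, by maximality, $J=I_k\cap I_l$ contains neither $E_{j(k)}$ nor $E_{j(l)}$, and both sides of (\ref{eq:compatible}) are uniform on $\Pi_J(H)$.

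A measure $\mu$ satisfying (\ref{eq:marginals}) would be carried by $H$. Each $E_j$ equals some $I_k\cap W$, and then $j(k)=j$, so $s_j=c_j$ would hold $\mu$-almost everywhere. Summing over $j$ gives $0=1$.
\end{proof}

\subsection{Extension to factor systems}

It is noted in \cite[Section 4.3]{SK} that the gluing lemma ties the argument given there to coordinate projections. Our proof of the second part of Theorem \ref{thm:main} uses only (\ref{eq:commute}). It therefore applies unchanged to continuous semiflows on compact metric spaces $X,X_1,\ldots,X_N$ with continuous surjections $\Pi_k:X\to X_k$ that intertwine them.

For two such factors the first part carries over as well. Let $\rho_k:X_k\to Z$, $k=1,2$, be continuous surjections onto a compact metric space. Assume that $(\rho_1)_\#\mu_1=(\rho_2)_\#\mu_2$, and that each pair $(y_1,y_2)$ with $\rho_1(y_1)=\rho_2(y_2)$ equals $(\Pi_1(x),\Pi_2(x))$ for some $x\in X$. Given $g_k\in\C(X_k)$, the function $h(z):=\max\{g_2(y):\rho_2(y)=z\}$ is bounded and upper semicontinuous, and
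\[
\langle g_1,\mu_1\rangle+\langle g_2,\mu_2\rangle\leq\langle g_1+h\circ\rho_1,\mu_1\rangle\leq\max_X\,(g_1\circ\Pi_1+g_2\circ\Pi_2).
\]
This is (\ref{eq:max}), so invariant probability measures $\mu_1,\mu_2$ with these properties are the images of one invariant probability measure on $X$.

\section{Application to extremal invariant measures}

Let $G=\sum_kG_k\circ\Pi_{I_k}$ with $G_k\in\C(X_k)$. Let $p^*$ be the infimum of $\langle G,\mu\rangle$ over the invariant probability measures on $X$. Let $p_2^*$ be the infimum of $\sum_k\langle G_k,\mu_k\rangle$ over compatible tuples of invariant probability measures on the $X_k$. The sparse computations of \cite{SK} rest on the equality of these values, which is part of \cite[Proposition 2]{SK}.

\begin{corollary}
If $X$ is compact, positively invariant and factors with respect to an acyclic family of subsystems, then $p^*=p_2^*$.
\end{corollary}

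\begin{proof}
Taking marginals preserves the cost, and by Theorem \ref{thm:main} it maps the first feasible set onto the second.
\end{proof}

Acyclicity cannot be dropped here either. In example (\ref{eq:example}) take $G=x_1x_2+x_2x_3+x_1x_3$. The measures given there show that $p_2^*\leq-3$. But $G$ is affine in each variable and equals $3$ or $-1$ at the vertices of the cube, so $p^*\geq-1$. The same gap occurs in discrete time for the identity map.

\section{Conclusion}

On a compact, positively invariant set that factors with respect to an acyclic family of subsystems, compatible invariant probability measures always have an invariant extension. Acyclicity, compatibility and factoring enter only through inequality (\ref{eq:max}), and the dynamics enters only through time averages in a single Hahn--Banach extension. For other families, compatibility has to be replaced by (\ref{eq:max}), and the sparse linear program in general gives only a lower bound.

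\end{document}
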